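# Demand Response with Temporal Preferences: the Complexity of Comparing Hourly and Daily Billing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Demand Response game of Jacquot, Beaude, Gaubert and Oudjane, consumers weigh their bill against a quadratic discomfort through a factor $\alpha$. In the cases those authors study, the equilibrium and its efficiency depend on $\alpha$ in a simple way. We determine how far this extends to $N$ consumers and $H$ periods with power bounds and a nonflexible load, keeping quadratic costs and a common discomfort weight. For fixed $H$, the maximal number of regimes of the equilibrium as $\alpha$ varies is $\Theta(N^H)$ with hourly billing and $\Theta(N^{H-1})$ with daily billing. The system costs of the two mechanisms can cross $\Omega(N^{H-1})$ times, and the hourly Price of Anarchy can have as many peaks. Deciding whether hourly billing is no more costly throughout a given interval of $\alpha$ is coNP-hard. It takes polynomial time for fixed $H$, but under the Exponential Time Hypothesis the exponent cannot be $o(H)$. The instances for crossings, hourly peaks and hardness contain one large inflexible consumer, and their oscillations are very small. With $H=N+1$ and $N\ge4$, the daily Price of Anarchy can have $N$ peaks above $5/4$.

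## I. Introduction

A provider who runs a Demand Response program must decide how to divide its costs among consumers. Two standard answers are the Daily Proportional (DP) mechanism [2] and the Hourly Proportional (HP) mechanism [3], [4]. Jacquot, Beaude, Gaubert and Oudjane [1] compared them when each consumer has a preferred profile, whose importance is set by a factor $\alpha$. The provider does not choose $\alpha$, so it needs conclusions that hold over a range of values.

The conclusions of [1] are of this kind. With two periods, no nonflexible load, no upper power bounds and a positivity assumption, one formula gives each equilibrium for all $\alpha\in(0,1)$. The system costs then increase with $\alpha$, and they are smaller with HP. On real data, the two cost curves cross once, near $\alpha=3\cdot10^{-4}$, and the Price of Anarchy of DP is unimodal. The authors propose extending the theory to nonflexible loads.

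Parametric equilibria have been studied in other models. Zadeh's networks [5] give exponentially many breakpoints for minimum-cost flows. For affine routing games parametrized by the demand, Cominetti, Dose and Scarsini [6] show that the number of breakpoints can be exponential, but is linear on series-parallel networks. Klimm and Warode [7] compute such paths. Exponential regularization paths are known for support vector machines [8]. These lower bounds rely on a freely chosen network or data matrix, whereas the periods of a consumption game are parallel resources with equal curvature. To our knowledge, neither the exact order for a fixed horizon nor the complexity of comparing the two mechanisms was known.

We obtain the following limits on extensions of [1], with quadratic costs and a common discomfort weight throughout. For fixed $H$, the maximal number of regimes is $\Theta(N^H)$ for HP and $\Theta(N^{H-1})$ for DP (Thms. 1 and 2). If one user may be large and inflexible, the ranking of the mechanisms can reverse $\Omega(N^{H-1})$ times (Thm. 3), and checking it on an interval is coNP-hard (Thm. 4). The reversals in these instances are very small. Unimodality for DP fails by a constant factor when $H=N+1$ (Thm. 5).

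The main tool is a lemma showing that prices can simulate a layered network of piecewise linear functions. It borrows from Scellier and Mishra [9] the idea that a resistive circuit becomes feedforward when successive layers operate on separated scales. Their circuits use unequal conductances and two units per neuron. Here all consumers react with the same slope, and each node uses a single period, which is what gives the exact exponents. Composing zigzags is a standard device [10]. Using an exponential path to enumerate solutions of a number problem is an idea of Disser and Skutella [11].

Sec. II recalls the game, and Sec. III gives the upper bounds. Sec. IV proves the simulation lemma, from which Sec. V derives the lower bounds.

## II. Context and Energy Consumption Game

### A. Preferences and bills

There are $N$ users and $H\ge2$ periods. User $n$ has an energy need $E_n>0$ and chooses a profile in

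$$\mathcal L_n=\Big\{\ell_n\in\mathbb R^H:\ \textstyle\sum_h\ell_n^h=E_n,\quad \underline\ell_n^h\le\ell_n^h\le\overline\ell_n^h\Big\},\qquad \underline\ell_n^h\ge0 .$$

Her preferred profile is $\hat\ell_n\in\mathcal L_n$. Let $L=\sum_n\ell_n$ and $e_n=E_n/\sum_jE_j$. The system costs are

$$\mathcal C=\langle a,L\rangle+\|L\|^2,\qquad a\ge0 .$$

This is the model of [1] with the quadratic coefficient normalized to one. Any $a\geq0$ arises from the providing cost $x^2$ and the nonflexible load $a/2$. The bills are

$$b_n^{\rm HP}=\langle\ell_n,a+L\rangle,\qquad b_n^{\rm DP}=e_n\,\mathcal C .$$

For $\alpha\in(0,1)$, user $n$ minimizes $(1-\alpha)b_n+\alpha\omega\|\ell_n-\hat\ell_n\|^2$. As in the experiments of [1], the weight $\omega>0$ is common to all users. We put $\tau=\alpha/(1-\alpha)$.

Each game has a unique Nash equilibrium, which minimizes a strictly convex potential [1, Cor. 1] and is therefore continuous in $\alpha$. Let $\Pi_n$ be the Euclidean projection on $\mathcal L_n$. The first-order conditions, which are necessary and sufficient, read

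$$\text{HP:}\quad \ell_n=\Pi_n\big(\hat\ell_n-s(\pi+\hat\ell_n)\big),\qquad \pi=a+L,\quad s=\frac1{1+2\tau\omega}, \tag{1}$$

$$\text{DP:}\quad \ell_n=\Pi_n\big(\hat\ell_n-s\,e_n\pi\big),\qquad \pi=\frac a2+L,\quad s=\frac1{\tau\omega}. \tag{2}$$

We call $\pi$ the vector of *prices*. Adding a constant to all prices does not change the projections.

### B. Social cost and system costs

Let $D=\omega\sum_n\|\ell_n-\hat\ell_n\|^2$ and $S=\mathcal C+\tau D$. The social cost is $(1-\alpha)S$, and its minimizer satisfies (2) with every $e_n$ replaced by $1$. Write $S^*$ and $\mathcal C^*$ for the minima of $S$ and $\mathcal C$. The Price of Anarchy and the Price of Efficiency are

$$\mathrm{PoA}=S/S^*,\qquad \mathrm{PoE}=\mathcal C/\mathcal C^*,$$

with numerators evaluated at the equilibrium.

**Definition 1.** A *regime* is a maximal interval of $\alpha$, possibly a point, on which the smallest face of each $\mathcal L_n$ containing $\ell_n$ stays the same.

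A function *changes sign $\nu$ times* if it takes nonzero values of alternating signs at $\nu+1$ increasing points. It *oscillates $\nu$ times* if its increments between $\nu+1$ increasing points are nonzero and alternate in sign. A unimodal function oscillates at most twice.

**Definition 2.** The problem DOMINANCE takes a rational instance and rationals $0<\alpha_1<\alpha_2<1$. It asks whether $\mathrm{PoE}^{\rm HP}\le\mathrm{PoE}^{\rm DP}$ on all of $[\alpha_1,\alpha_2]$. We denote the bit length of the input by $|I|$.

## III. Properties

### A. Upper bounds for a fixed horizon

**Theorem 1.** *Fix $H$. With constants depending only on $H$:*

1. *HP has $O(N^H)$ regimes. DP and the social optimum have $O(N^{H-1})$ regimes.*
2. *$\mathrm{PoE}^{\rm HP}-\mathrm{PoE}^{\rm DP}$ changes sign $O(N^H)$ times, and $\mathrm{PoE}^{\rm HP}$ and $\mathrm{PoA}^{\rm HP}$ oscillate $O(N^H)$ times.*
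3. *For every constant $c$, $\mathrm{PoE}^{\rm HP}-c$ changes sign $O(N^{H-1})$ times.*
4. *DOMINANCE is decidable in time $|I|^{O(H)}$.*

*Proof.* Let $Z\subset\mathbb R^H$ be the space of zero-sum vectors, and let $v$ be the projection of $s\pi$ on $Z$. With HP, $\ell_n=\Pi_n((1-s)\hat\ell_n-v)$ is determined by the point $(v,s)$, in dimension $d=H$. With DP, $\ell_n=\Pi_n(\hat\ell_n-e_nv)$ is determined by $v$, in dimension $d=H-1$. The social optimum is treated like DP.

Each $\mathcal L_n$ has at most $3^H$ faces. The points that project into the relative interior of a given face are described by $O(1)$ affine conditions. Hence there are $O(N)$ hyperplanes in $\mathbb R^d$ such that the faces of all users are constant on each relatively open cell of their arrangement. Such an arrangement has $O(N^d)$ cells and $O(N^d)$ incidences between a cell and its facets [12, Ch. 1].

On a cell $\Gamma$, each $\Pi_n$ is affine, and its linear part is an orthogonal projector onto a subspace of $Z$. Substituting in the definition of $\pi$ gives $v/s=q-Qv-sq'$. Here $q,q'\in Z$, the operator $Q$ is positive semidefinite on $Z$, and all three depend only on $\Gamma$. Thus

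$$v=v_\Gamma(s):=s(I+sQ)^{-1}(q-sq').$$

This is a rational curve of degree $O(H)$ with no positive pole. Conversely, when this curve lies in $\Gamma$, the corresponding profile satisfies (1) or (2), so it is the equilibrium.

If $\Gamma$ has $k$ facets, membership of the curve in $\Gamma$ is given by at most $k+d$ polynomial sign conditions of degree $O(H)$ in $s$. It therefore holds on $O(k+1)$ intervals. Summing over the cells proves 1.

On the common refinement of the three families of intervals, the functions in 2 are rational in $\tau$, of degree $O(H)$. This proves 2.

For 3, a small change of $c$ preserves any given finite sequence of sign changes. We may thus assume that $\mathrm{PoE}^{\rm HP}$ is not identically $c$ along any $v_\Gamma$. Each cell then accounts for $O(H)$ zeros. The sum of the prices is fixed, so $s^2(\mathcal C-c\,\mathcal C^*)$ is a nonzero quadratic polynomial in $(v,s)$. Its zero set has dimension at most $H-1$. A variety of bounded degree and real dimension $k$ meets $O(N^k)$ cells of the arrangement [13]. This proves 3.

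For 4, enumerate the cells [12]. For each pair of an HP cell and a DP cell, test whether some $\alpha\in[\alpha_1,\alpha_2]$ puts both curves in their cells with $\mathcal C^{\rm HP}>\mathcal C^{\rm DP}$. This is a system of univariate polynomial sign conditions of polynomial size, decidable in polynomial time [14]. ∎

### B. Size of the variations

**Proposition 1.** *The function $\ln\mathrm{PoA}^{\rm HP}$ is $\frac32$-Lipschitz in $\ln\tau$.*

*Proof.* Put $\mathsf q(\ell)=\|L\|^2+\sum_n\|\ell_n\|^2$, so that $\mathsf q(\ell)\le2\mathcal C$. The equilibrium minimizes $\Phi=\langle a,L\rangle+\frac12\mathsf q+\tau D$. Let a dot denote $\tau\,d/d\tau$.

Inside a regime, $\nabla\Phi$ is orthogonal to the current face. Differentiating this condition and pairing with $\dot\ell$ gives

$$\mathsf q(\dot\ell)=-2\tau\omega\big(\langle\ell-\hat\ell,\dot\ell\rangle+\|\dot\ell\|^2\big)\le\tau D/2 .$$

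We have $S=\Phi+\frac12(\|L\|^2-\sum_n\|\ell_n\|^2)$ and $\dot\Phi=\tau D$. By Cauchy–Schwarz,

$$|\dot S-\tau D|\le\sqrt{\mathsf q(\ell)\,\mathsf q(\dot\ell)}\le\sqrt{\mathcal C\,\tau D}\le S/2 .$$

Hence $\dot S/S\in[-\frac12,\frac32]$. Since $S^*$ is nondecreasing and $S^*/\tau$ is nonincreasing, $\dot S^*/S^*\in[0,1]$. There are finitely many regimes, so continuity completes the proof. ∎

Sampling $\alpha$ on a fine grid therefore approximates the values of $\mathrm{PoA}^{\rm HP}$. If this curve oscillates many times on a fixed compact range, most of the oscillations must be small.

## IV. Simulating a Network with Consumers

### A. Shifters and networks

Write $[x]_u^{u'}=\min(\max(x,u),u')$.

A *shifter from $g$ to $h$*, with offset $\theta$ and range $[-c,c']$, where $c,c'\ge0$, is the following user. She prefers the loads $U+\theta/2$ in period $g$ and $U-\theta/2$ in period $h$. Her upper bounds exceed these loads by $c$ and $c'$ respectively, and vanish in the other periods. Her lower bounds are zero. The constant $U$ is common to all shifters and larger than every $|\theta|/2+c+c'$.

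Her only choice is the amount $y\in[-c,c']$ that she moves from $g$ to $h$. By (1) and (2),

$$y^{\rm HP}=\Big[\frac{\pi_g-\pi_h+\theta}{2+4\tau\omega}\Big]_{-c}^{c'},\qquad y^{\rm DP}=\Big[\frac{e_n(\pi_g-\pi_h)}{2\tau\omega}\Big]_{-c}^{c'}. \tag{3}$$

Given a small $\varepsilon>0$, we parametrize $\alpha$ by $t\in[1,2]$ as follows:

- For HP, take $\omega=1/(4\varepsilon)$ and $\tau=1/t-2\varepsilon$.
- For DP with $N$ shifters, take $\omega=1/(2N\varepsilon)$ and $\tau=1/t$.

In both cases the coefficient of $\pi_g-\pi_h$ in (3) is $\gamma=\varepsilon t$. For $\varepsilon\le1/16$, the factor $\alpha$ is strictly monotone in $t$ and lies in $[\frac14,\frac12]$.

A *ramp* is a function $[x]_{-c}^{c'}$ with $c,c'\ge0$. Consider a continuous piecewise linear function with integer slopes, vanishing at $0$ and constant near $\pm\infty$. It is a signed sum of ramps: a slope jump $J$ at $c>0$ contributes $-J[x]_0^c$, and a slope jump $J$ at $c<0$ contributes $J[x]_c^0$.

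**Definition 3.** A *network* has nodes $1,\dots,H-1$, in layers $1=\lambda_1<\lambda_2\le\dots\le\lambda_{H-1}\le H-1$. Node $h$ has a bias $\beta_h$. An edge $g\to h$ requires $\lambda_h=\lambda_g+1$ and carries a signed sum of ramps $f_{gh}$. The *driver* $f_0(t)$ is a signed sum of terms $\min(\theta t,c)$ with $\theta,c>0$. The values of the network are

$$\xi_1(t)=\beta_1+f_0(t),\qquad \xi_h(t)=\beta_h+\sum_{g\to h}f_{gh}\big(t\,\xi_g(t)\big)\quad(h>1).$$

Its *size* $M$ is the total number of ramps and driver terms. We let $B\ge1$ be an upper bound on $|\beta_1|+\sup_{[1,2]}|f_0|$ and on each $|\beta_h|+\sum_g\sup|f_{gh}|$.

### B. The simulation lemma

**Lemma 1.** *Take a network, an integer $N\ge\max(2,(H-1)M)$, and $0<\varepsilon\le1/(8N)$. There is an HP game with $N$ shifters in which the scaled prices $x_h=\varepsilon^{1-\lambda_h}(\pi_h-\pi_H)$ satisfy*

$$|x_h(t)-\xi_h(t)|\le4B(2N)^H\varepsilon\qquad(h<H,\ t\in[1,2]).$$

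*If $f_0=0$, there is also such a DP game. At least $N-(H-1)M$ shifters are spare: they go from $H-1$ to $H$ with offset $0$, and their ranges can be chosen freely.*

*Proof.* Set $\lambda_H=\infty$ and $p_h=\pi_h-\pi_H$. We create the following users.

- For a ramp $[x]_{-c}^{c'}$ of $f_{gh}$ with sign $+$, create one shifter from $g$ to $h$, with offset $0$ and range $\varepsilon^{\lambda_g}[-c,c']$.
- For such a ramp with sign $-$, create a shifter with the same offset and range from $g$ to every period $j\ne h$ with $\lambda_j>\lambda_g$. This includes $j=H$.
- For a driver term $+\min(\theta t,c)$, create a shifter from every $j\ne1$ to $1$, with offset $\theta/(H\varepsilon)$ and range $[0,c/H]$. For a term with sign $-$, reverse their directions.

This makes at most $(H-1)M$ users. Complete with spare shifters. Choose $a$ so that, at the preferred profile, $p_h$ equals $p_h^0:=\varepsilon^{\lambda_h-1}\beta_h$. Adding a common constant makes $a\ge0$.

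Let $\Delta^h$ be the net amount moved into period $h$, so that

$$p_h=p_h^0+\Delta^h-\Delta^H .$$

Fix $t$ and $h<H$, and put $X=\max_j|x_j|$ and $P=\varepsilon^{\lambda_h-1}X$. Then $|p_j|\le P$ whenever $\lambda_j\ge\lambda_h$. We evaluate the contributions to $\Delta^h-\Delta^H$ using (3) and the fact that clipping is 1-Lipschitz.

*Ramp shifters leaving $g$, with $\lambda_g<\lambda_h$.* Those going to $H$ respond to $\gamma p_g$. Those going to $h$ respond to $\gamma(p_g-p_h)$, and replacing this argument by $\gamma p_g$ costs at most $\gamma P$ per user.

After this replacement, a negative ramp of an edge $g\to h'$ with $h'\ne h$ sends equal amounts to $h$ and $H$, and cancels. A positive ramp of $f_{gh}$ feeds $h$ but not $H$. A negative ramp of $f_{gh}$ feeds $H$ but not $h$. Since $\gamma p_g=\varepsilon^{\lambda_g}t\,x_g$, the total is $\varepsilon^{\lambda_h-1}f_{gh}(tx_g)$ if $g\to h$ is an edge, and zero otherwise.

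*Other ramp shifters, and spare shifters.* Both of their periods have layer at least $\lambda_h$. Each contributes at most $2\gamma P$ in absolute value. This covers a shifter from $h$ to $H$, who is counted twice but moves at most $\gamma P$.

*Driver shifters.* For a positive term, the shifter leaving $j$ moves

$$y_j=\big[\theta t/H+\gamma(p_j-p_1)\big]_0^{c/H}.$$

If $h\ne1$, the contribution is $y_H-y_h$, which is at most $\gamma P$ in absolute value. If $h=1$, it is $\sum_{j\ne1}y_j+y_H$. This equals $\min(\theta t,c)$, with an error of at most $2\gamma P$ per user. Negative terms are symmetric.

Dividing by $\varepsilon^{\lambda_h-1}$, we find that the $x_h$ satisfy the equations of Definition 3, each with an error of at most $2\gamma NX\le4\varepsilon NX$. Hence $X\le B+4\varepsilon NX$, which gives $X\le2B$. Each equation therefore has an error of at most $8\varepsilon NB$.

Passing from one layer to the next multiplies errors by at most $tM\le2N$. The total error is at most

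$$8\varepsilon NB\sum_{i=0}^{H-2}(2N)^i\le4B(2N)^H\varepsilon .\qquad∎$$

### C. Reading the last node in the costs

The next lemma makes the sign of $x:=x_{H-1}$ decide which mechanism is cheaper. Let $\hat{\mathcal C}$ denote the system costs of the preferred profile.

**Lemma 2.** *Take an HP game from Lemma 1 with $\beta_{H-1}=0$, and let $\mu>0$. One can add one user with a single feasible profile, and modify $a$, so that the HP function $x(t)$ is unchanged and the following hold for $t,t'\in[1,2]$.*

1. *If $x(t)\ge\mu$, then $\mathcal C^{\rm HP}>\max(\hat{\mathcal C},\mathcal C^{\rm DP})$ at $\alpha(t)$.*
2. *If $x(t)\le-\mu$, then $\mathcal C^{\rm HP}<\min(\hat{\mathcal C},\mathcal C^{\rm DP})$ at $\alpha(t)$.*
3. *If $x(t)\ge\mu$ and $x(t')\le-\mu$, then $\mathrm{PoA}^{\rm HP}$ is larger at $\alpha(t)$ than at $\alpha(t')$.*

*For rational data, the construction takes polynomial time.*

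*Proof.* Let $R\ge1$ bound $|\langle p^0,\Delta\rangle|+\|\Delta\|^2+D$ over all feasible moves of the shifters, where $p_H^0=0$. Put

$$K=3R\,\varepsilon^{1-\lambda_{H-1}}/\mu,\qquad u=\mathbf 1_{H-1}-\mathbf 1_H,$$

where $\mathbf 1_h$ is the $h$-th unit vector. For a large $G$, choose the new user so that the aggregate preferred load is $\hat L=G\mathbf 1+Ku$. Take $a=p^0-Ku+c\mathbf 1\ge0$, with $c$ independent of $G$.

At the preferred profile, the HP price differences are still given by $p^0$. The shifters therefore behave as before under HP. Since $\sum_h\Delta^h=0$, every feasible profile satisfies

$$\mathcal C-\hat{\mathcal C}=\langle a+2\hat L,\Delta\rangle+\|\Delta\|^2=K\langle u,\Delta\rangle+\langle p^0,\Delta\rangle+\|\Delta\|^2. \tag{4}$$

At the HP equilibrium, $\langle u,\Delta\rangle=\varepsilon^{\lambda_{H-1}-1}x$, because $\beta_{H-1}=0$. As $\tau\le1$, both $\mathcal C^{\rm HP}-\hat{\mathcal C}$ and $S^{\rm HP}-\hat{\mathcal C}$ are within $R$ of $3Rx/\mu$. They are thus at least $2R$ when $x\ge\mu$, and at most $-2R$ when $x\le-\mu$.

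Under DP, price differences are bounded independently of $G$, while each shifter has $e_n=2U/(HG)$. By (3) and (4), $\mathcal C^{\rm DP}-\hat{\mathcal C}=O(1/G)$ uniformly in $t$. Moreover $\mathcal C^*\ge HG^2$, and $\hat{\mathcal C}-\mathcal C^*$ is bounded independently of $G$. Choose $G$ so that

$$|\mathcal C^{\rm DP}-\hat{\mathcal C}|\le R,\qquad \hat{\mathcal C}\le2\mathcal C^* .$$

This gives 1 and 2.

For 3, note that $\mathcal C^*\le S^*\le\mathcal C^*+R$. Since $\hat{\mathcal C}\le2\mathcal C^*$,

$$\mathrm{PoA}^{\rm HP}(\alpha(t))\ge\frac{\hat{\mathcal C}+2R}{\mathcal C^*+R}>\frac{\hat{\mathcal C}-2R}{\mathcal C^*}\ge\mathrm{PoA}^{\rm HP}(\alpha(t')).$$

All the bounds used are polynomial expressions in the data and their reciprocals, so $R$, $K$ and $G$ can be chosen with polynomial bit length. ∎

## V. Lower Bounds

All instances in this section have zero lower power bounds, and every flexible user is available in only two periods.

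### A. Regimes and crossings

Let $N\ge4H^2$ and $m=\lfloor N/(4H^2)\rfloor$. Consider the chain $1\to2\to\dots\to H-1$, with $\lambda_i=i$, and put $w_i=(4m)^{1-i}$.

The function $f_{i,i+1}$ vanishes up to $w_i-2w_{i+1}$. It takes the value $(-1)^{l+1}2w_{i+1}$ at $w_i(1+l/m)$, for $l=0,\dots,m$. It is linear between these points and constant after $2w_i$. Its slopes are $0$ and $\pm1$, and it is a signed sum of $2m+2$ ramps. We use two versions of the chain.

- *HP chain.* All biases are zero. The driver interpolates linearly between $f_0(0)=0$ and the values $f_0(1+l/m)=2(-1)^{l+1}$, for $l=0,\dots,m$, and is constant after $2$. It needs one term per kink, hence $m+1$ terms.
- *DP chain.* Here $f_0=0$, $\beta_1=1$, and the other biases are zero.

In both cases $M\le(2H-3)(m+1)$, so $(H-1)M+m\le N-1$.

Say that a function *sweeps $[w,2w]$ $\nu$ times* if it is alternately at most $w$ and at least $2w$ at $\nu+1$ increasing points of $[1,2]$.

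**Lemma 3.** *Let $w=w_{H-1}$. In the HP chain, $\xi_{H-1}$ is alternately $-2w$ and $2w$, in some order, at $m^{H-1}+1$ increasing points. The function $t\,\xi_{H-1}$ sweeps $[w,2w]$ at least $m^{H-1}$ times in the HP chain, and at least $m^{H-2}$ times in the DP chain.*

*Proof.* Suppose that $t\xi_i$ sweeps $[w_i,2w_i]$ $\nu$ times. By continuity, during each sweep it takes the $m+1$ values $w_i(1+l/m)$ in monotone order. The last value of one sweep is the first value of the next. Hence $\xi_{i+1}$ alternates between $\pm2w_{i+1}$ at $m\nu+1$ increasing points. Since $t\ge1$, the function $t\xi_{i+1}$ sweeps $[w_{i+1},2w_{i+1}]$ $m\nu$ times.

In the HP chain, $\xi_1$ alternates between $\pm2$ at $m+1$ points, so the induction starts with $\nu=m$. In the DP chain, $t\xi_1=t$, so it starts with $\nu=1$. ∎

**Theorem 2.** *For $H\ge2$ and $N\ge4H^2$, there is an instance with more than $m^H$ HP regimes, and an instance with more than $m^{H-1}$ DP regimes. In both, all $N$ users have the same energy need. For fixed $H$, the maximal numbers of regimes are therefore $\Theta(N^H)$ and $\Theta(N^{H-1})$.*

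*Proof.* Apply Lemma 1 to the relevant chain, with $\varepsilon$ so small that $|tx_{H-1}-t\xi_{H-1}|<w/(m+1)$. Give $m$ spare shifters the ranges

$$\Big[0,\ \varepsilon^{H-1}w\Big(1+\frac l{m+1}\Big)\Big],\qquad l=1,\dots,m,$$

and give the others the range $\{0\}$.

By (3), the $l$-th of these users is at the upper end of her range exactly when $tx_{H-1}\ge w(1+l/(m+1))$. During each sweep of Lemma 3, the number of such users takes every value from $0$ to $m$. Each sweep thus contains at least $m$ changes of regime. The upper bounds come from Thm. 1. ∎

**Theorem 3.** *For $H\ge2$ and $N\ge4H^2$, there is an instance with $N$ users, one of them large and inflexible, such that for $\alpha\in[\frac14,\frac12]$:*

1. *$\mathrm{PoE}^{\rm HP}-\mathrm{PoE}^{\rm DP}$ changes sign at least $m^{H-1}$ times, and so does $\mathrm{PoE}^{\rm HP}-c$ for some constant $c$;*
2. *$\mathrm{PoE}^{\rm HP}$ and $\mathrm{PoA}^{\rm HP}$ oscillate at least $m^{H-1}$ times.*

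*Proof.* Simulate the HP chain with $N-1$ shifters, giving the spare ones the range $\{0\}$, and with an error of at most $w$. At the points given by Lemma 3, $x_{H-1}$ is alternately at least $w$ and at most $-w$. Apply Lemma 2 with $\mu=w$, and take $c=\hat{\mathcal C}/\mathcal C^*$. ∎

Thm. 1(3) is therefore tight. With two periods, HP can already have $\Omega(N^2)$ regimes, and the ranking can reverse $\Omega(N)$ times. With $N=8H^2$, there are $2^{H-1}$ reversals, in an instance whose bit length is polynomial in $H$.

### B. Deciding which mechanism is cheaper

The Exponential Time Hypothesis (ETH) states that, for some $\delta>0$, 3-SAT with $n$ variables cannot be solved in time $O(2^{\delta n})$.

**Theorem 4.** *DOMINANCE is coNP-hard when $H$ is part of the input. Under ETH, it cannot be decided in time $F(H)\,|I|^{o(H)}$ for any function $F$. Both statements hold for instances made of shifters and one inflexible user.*

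*Proof.* We are given $k$ lists of $m$ integers $b_{ij}\in[0,A]$ and an integer target $W\in[0,kA]$. The question is whether one entry can be chosen from each list so that the sum is $W$. We build, in polynomial time, an instance with $H=2k+3$ for which dominance fails exactly when such a choice exists.

*Step 1: an exact test.* Put $\delta_i=(2m)^{1-i}$ and $\rho=\delta_{k+1}/(A+1)$. Divide $[0,\delta_i]$ into $m$ blocks of length $2\delta_{i+1}$. On the $j$-th block, define

$$z_i(u)=\operatorname{dist}(u,\,2\delta_{i+1}\mathbb Z),\qquad \varphi_i(u)=\min\big(z_i(u),\ \rho\,b_{ij}\big).$$

Both functions are zero outside $[0,\delta_i]$. They are continuous, and each is a signed sum of $O(m)$ ramps. For $u_1\in[0,1]$ and $\sigma_1=0$, let

$$u_{i+1}=z_i(u_i),\qquad \sigma_{i+1}=\sigma_i+\varphi_i(u_i),$$

$$\Omega(u_1)=\frac\rho2-(\delta_{k+1}-u_{k+1})-|\sigma_{k+1}-\rho W| .$$

Note that $0\le u_{i+1}\le\min(u_i,\delta_{i+1})$.

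Suppose that the choice $j_1,\dots,j_k$ has sum $W$. Set $u_{k+1}=\delta_{k+1}$ and, going backwards, $u_i=2(j_i-1)\delta_{i+1}+u_{i+1}$. Then $z_i(u_i)=u_{i+1}>\rho A$, so $\varphi_i(u_i)=\rho b_{ij_i}$. Hence $\Omega(u_1)=\rho/2$.

Conversely, suppose that $\Omega(u_1)>-\rho/2$. Then $u_{k+1}>\delta_{k+1}-\rho=\rho A$, and so $z_i(u_i)>\rho A$ for every $i$. Thus $\varphi_i(u_i)=\rho b_{ij_i}$, where $j_i$ is the block containing $u_i$. We also have $|\sigma_{k+1}-\rho W|<\rho$, so by integrality $\sum_ib_{ij_i}=W$.

Hence $\Omega$ reaches $\rho/2$ if a solution exists, and $\Omega\le-\rho/2$ everywhere otherwise.

*Step 2: a network.* Put $u_1$ in layer 1, and put $u_{i+1}$ and $\sigma_{i+1}$ in layer $i+1$. Add biases to the two nodes of layer $k+1$, so that they hold

$$u'=u_{k+1}-\delta_{k+1}+\rho/2,\qquad \sigma'=\sigma_{k+1}-\rho W .$$

The last node holds $\Omega=u'-|\sigma'|$ and has bias zero. The identity and absolute value functions can be clipped at $k+1$ without changing these values, and they then become signed sums of ramps. There are $2k+2$ nodes, and the size is $M=O(km)$.

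For $0<\eta\le1$, use the driver

$$f_0(t)=\min(t/\eta,\ 1+1/\eta)-\min(t/\eta,\ 1/\eta).$$

It runs through $[0,1]$ as $t$ runs through $[1,1+\eta]$. Neither $M$ nor $B$ depends on $\eta$.

On this interval, the factors $t$ in Definition 3 perturb the argument of each edge function by at most $\eta B$. By induction on the layers,

$$|\xi_{H-1}(t)-\Omega(f_0(t))|\le\eta B(2M)^H .$$

Choose $\eta$ so that this is at most $\rho/8$.

*Step 3: a game.* Apply Lemma 1 with $N=(H-1)M$, spare ranges $\{0\}$ and an error of at most $\rho/8$. Then apply Lemma 2 with $\mu=\rho/4$. Let $[\alpha_1,\alpha_2]$ be the image of $[1,1+\eta]$. All numbers have polynomial bit length.

If a solution exists, then $x_{H-1}\ge\mu$ somewhere on this interval, and HP is strictly more costly there. Otherwise $x_{H-1}\le-\mu$ throughout, and HP is strictly cheaper throughout.

*Step 4: consequences.* The lists $\{0,b_i\}$ encode SUBSET SUM, which proves coNP-hardness.

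By the sparsification lemma [15], ETH also holds for formulas with $O(n)$ clauses. The standard reduction turns such a formula into a SUBSET SUM instance with $O(n)$ items of $O(n)$ digits. Split the items into $k$ groups and list the subset sums of each group. This gives $m=2^{O(n/k)}$ and $|I|=2^{O(n/k)}\mathrm{poly}(n)$. For any $\delta>0$, an algorithm running in time $F(H)|I|^{o(H)}$ would then solve the formula in time $2^{\delta n}\mathrm{poly}(n)$, by taking $k$ a large enough constant. This contradicts ETH. ∎

### C. The Price of Anarchy of daily billing

The unimodality observed in [1] fails by a constant factor, even without an inflexible user.

**Theorem 5.** *Let $N\ge4$ and $\eta>0$. There is an instance with $H=N+1$, $\omega=1$ and $E_n=1$ for all $n$, together with factors $\alpha_1<\alpha_1'<\dots<\alpha_N<\alpha_N'$, such that for every $j$*

$$\mathrm{PoA}^{\rm DP}(\alpha_j)<1+\eta,\qquad \mathrm{PoA}^{\rm DP}(\alpha_j')>\tfrac54 .$$

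*Moreover, $\mathrm{PoA}^{\rm DP}\to1$ as $\alpha\to1$.*

*Proof.* User $n$ prefers to consume everything in period $n$, and can move any $y_n\in[0,1]$ to period $H$. Take $a_n=A^n$ and $a_H=0$. Then

$$S=\sum_n\big(A^n(1-y_n)+2\tau y_n^2\big)+O(N^2).$$

By (2), the equilibrium has $y_n=[(A^n+O(N))/(4N\tau)]_0^1$. The optimum satisfies the same formula with denominator $4\tau$.

Set $\tau=\kappa A^j$ and let $A\to\infty$. In both profiles, a user $n<j$ contributes $o(1)$ to $S/A^j$. A user $n>j$ has $y_n=1$ and contributes $2\kappa$.

For $\kappa=1/(8N)$, user $j$ also has $y_j=1$ in both profiles, so the PoA tends to $1$. For $\kappa=1/(2N)$, we have $y_j\to\frac12$ at the equilibrium and $y_j=1$ at the optimum. The PoA then tends to

$$\frac{\frac12+\frac1{4N}+\frac{N-j}N}{\frac{N-j+1}N}=1+\frac{2N-3}{4(N-j+1)}\ge\frac{21}{16}.$$

A large enough $A$ gives the required factors.

Finally, the equilibrium minimizes $\mathcal C+N\tau D$, so $S^{\rm DP}\le\hat{\mathcal C}$. Since $S^*\to\hat{\mathcal C}$ as $\tau\to\infty$, the last claim follows. ∎

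## VI. Conclusion

Once power bounds and a nonflexible load are allowed, the simple dependence on $\alpha$ found in [1] does not persist, even with quadratic costs, a common weight and two available periods per flexible user. For fixed $H$, the equilibrium can need $\Theta(N^H)$ regimes with hourly billing and $\Theta(N^{H-1})$ with daily billing. Unless P = NP, no criterion that can be checked in polynomial time characterizes the instances and intervals on which hourly billing is no more costly.

These are worst-case results with widely separated scales, and they do not contradict the experiments of [1]. Three questions remain open. For crossings between the two mechanisms and for oscillations of the hourly curves, our bounds $\Omega(N^{H-1})$ and $O(N^H)$ differ by a factor $N$. We do not know whether Thms. 3 and 4 hold when all energy needs are equal. Nor do we know whether the daily Price of Anarchy can have exponentially many peaks.
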